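# A SHORT PROOF OF COGBURN'S ENVELOPE THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a decision problem is repeated $n$ times, the parameters may be regarded as $n$ unknown constants or as a sample from an unknown *a priori* distribution. Suppose the statistician is told a class $V$ containing the empirical distribution of the constants in the first case, or the *a priori* distribution in the second. The resulting minimax risks, $r_n(V)$ and $r^*_\sim(V)$, are the envelopes against which stringency is measured. The main theorem of Cogburn [1] (his Theorem 3.3) gives conditions under which $r_n(V)\to r^*_\sim(V)$.

The proof in [1] passes through three lemmas. The first derives superadditivity of the total minimax risk from a minimax equality assumed for every $n$. The second deduces that $\lim r_n(V)$ exists. The third transfers a nearly stringent invariant procedure to the empirical Bayes problem. The limit is then identified by assuming that the excess $e_n$ tends to zero. We replace all of this by an upper and a lower bound on one number, $Ee^{-tS}$, where $S$ is the total loss under independently drawn parameters. Independence gives the upper bound and Jensen's inequality gives the lower one.

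Section 2 fixes the notation and proves an elementary inequality for a single observation.

Section 3 proves Cogburn's three comparison theorems, under their original numbers. The proof of the main one uses only Theorems 2.1 and 3.1 below. It dispenses with three of his hypotheses: the minimax equality for every $n$, the regularity condition (C), and $e_n\to0$. As in [1], the experiment is arbitrary and the loss may be unbounded.

Section 4 gives two examples in which the theorem applies although a discarded hypothesis fails.

The ingredients are familiar. That a sample reproduces a rational finite distribution exactly, with only polynomially small probability, is the basic fact of the method of types (Cover and Thomas [2], Chapter 11). Conditioning on events that are not exponentially rare is standard in information theory; see Tyagi and Watanabe [12]. Conditioning a product prior on a parameter set, usually one of probability near 1, is the minimax Bayes method of Pinsker [9] and Donoho and Johnstone [3]. The proof of Theorem 3.1, and the use of hypothesis (A) to fill out a parameter vector, are Cogburn's. I have not found the present proof of Theorem 3.3 in the literature.

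Apart from [1], the closest work compares the best permutation invariant procedure with the best coordinatewise one. It begins with Hannan and Robbins [7]. For finitely many states, Hannan and Huang [6] bound the difference by $O(n^{-1/2})$, under a condition that here amounts to bounded loss. For such losses their theorem could also supply the lower bound in Theorem 3.3. For later quantitative results see Greenshtein and Ritov [4], Han and Niles-Weed [5], and Liang and Han [8]. That line of work obtains rates through estimates for symmetrized product measures. We claim no rate, and use none of those estimates.

**2. The basic decision problem.** The setting is that of [1]:

1. An observation $X$ has distribution $P_\theta$ on a measurable space $\mathfrak X$, where $\theta\in\Theta$.
2. A decision $d$ in a measurable space $D$ incurs a *loss* $L(\theta,d)\in[0,\infty)$, measurable in $d$.
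3. A *decision function* $\delta$ is a Markov kernel from $\mathfrak X$ to $D$. Its *risk* $R(\theta,\delta)$ is its expected loss. The minimax risk $K=\inf_\delta\sup_\theta R(\theta,\delta)$ is assumed finite.
4. $\Pi$ is the set of *a priori distributions* on the $\sigma$-algebra generated by the risk functions and the maps $\theta\mapsto P_\theta(B)$. For $\pi\in\Pi$,
$$R^*(\pi,\delta)=\int R(\theta,\delta)\,\pi(d\theta),\qquad r^*(\pi)=\inf_\delta R^*(\pi,\delta).$$
5. $\tau_n(\theta_1,\dots,\theta_n)\in\Pi$ is the *empirical distribution* of $\theta_1,\dots,\theta_n$, and $\Pi_0=\bigcup_n\tau_n(\Theta^n)$.

Consider $\pi=\tau_j(\varphi_1,\dots,\varphi_j)\in\Pi_0$. Under $\pi$, a label $a$ is uniform on $\{1,\dots,j\}$ and $X$ is drawn from $P_{\varphi_a}$. Let $P=j^{-1}\sum_aP_{\varphi_a}$ be the distribution of $X$. Let $p_a=j^{-1}dP_{\varphi_a}/dP$ be the posterior probabilities, chosen nonnegative with sum 1 everywhere. The usual formula for the Bayes risk is

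$$r^*(\pi)=\int\rho\,dP,\qquad \rho(x)=\inf_d\sum_a p_a(x)L(\varphi_a,d).\tag{2.1}$$

No regularity is needed for this. The loss vectors $(L(\varphi_a,d))_a$ form a separable subset of $\mathbb R^j$, so the infimum may be taken along one fixed sequence of decisions. Hence $\rho$ is measurable, and choosing the first decision within $\epsilon$ of the infimum defines a decision function.

THEOREM 2.1. *For $\pi$ as above there are nonnegative measurable functions $\rho_t$, $t>0$, such that*

$$\sum_a p_a(x)e^{-tL(\varphi_a,d)}\le 1-t\rho_t(x)\quad\text{for all }x,d,\tag{2.2}$$

*and $\int\rho_t\,dP\to r^*(\pi)$ as $t\downarrow0$.*

PROOF. Let $q(x)$ be the least positive $p_a(x)$, and put $\rho_t=\rho/(1+t\rho/q)$. As $t\downarrow0$ we have $\rho_t\uparrow\rho$, so the integrals converge by (2.1).

Fix $x$ and $d$, and write $l_a=L(\varphi_a,d)$ and $s=\sum_a p_al_a$. Then $s\ge\rho$, and $l_a\le s/q$ whenever $p_a>0$. Since $1-e^{-u}\ge u/(1+u)$ for $u\geq 0$,

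$$1-\sum_ap_ae^{-tl_a}\ \ge\ \sum_a\frac{tp_al_a}{1+tl_a}\ \ge\ \frac{ts}{1+ts/q}\ \ge\ t\rho_t .\qquad\blacksquare$$

**3. Multivariate and empirical Bayes envelopes.** In the *$n$-stage multivariate problem* the parameter is $\theta^{(n)}\in\Theta^n$, and the observations $X_i$ are independent with distributions $P_{\theta_i}$. A procedure $\delta^{(n)}=(\delta_1,\dots,\delta_n)$ consists of $n$ kernels from $\mathfrak X^n$ to $D$. Given the observations, the decisions $d_i$ are drawn independently from these kernels. The risk is

$$R_n(\theta^{(n)},\delta^{(n)})=n^{-1}E\sum_{i=1}^nL(\theta_i,d_i).$$

Let $\sim$ be an equivalence relation on $\Pi$. The two *envelopes* of an equivalence class $V$ are

$$r^*_\sim(V)=\inf_\delta\sup_{\pi\in V}R^*(\pi,\delta),\qquad r_n(V)=\inf_{\delta^{(n)}}\ \sup_{\tau_n(\theta^{(n)})\in V}R_n(\theta^{(n)},\delta^{(n)}),$$

an empty supremum being 0. We write $r^*_\sim(\pi)$ and $r_n(\theta^{(n)})$ for their values on the classes of $\pi$ and $\tau_n(\theta^{(n)})$.

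The relation is *preserved under convex combinations* if $\pi_1\sim\pi_1'$ and $\pi_2\sim\pi_2'$ imply $w\pi_1+(1-w)\pi_2\sim w\pi_1'+(1-w)\pi_2'$ for $0\le w\le1$. Taking $\pi_1'=\pi_2'$ shows that every class is then convex.

In the *$n$-stage empirical Bayes problem* the $\theta_i$ are independent with distribution $\pi$. A single kernel $\gamma$ from $\mathfrak X^n$ to $D$ makes a decision about $\theta_n$, with expected loss $R_n^*(\pi,\gamma)$.

Cogburn considers the following conditions on a class $V$. A condition is called *valid* if it holds for every class.

(H) $r^*_\sim(V)=\sup_{\pi\in V}r^*(\pi)$.

(A) *There is a positive integer $n(V)$ such that $V$ meets $\tau_n(\Theta^n)$ for all $n\ge n(V)$.*

(B) *$r^*$ has the same supremum on $V\cap\Pi_0$ as on $V$.*

(C) *For every $n$, each bounded risk function $R_n^*(\cdot,\gamma)$ has the same supremum on $V\cap\Pi_0$ as on $V$.*

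Condition (H) is his standing hypothesis (3.8). His other standing hypothesis, (3.11), is that the infimum and supremum defining $r_n(V)$ may be interchanged. We do not assume it.

Given $\pi$, the first $n-1$ observations in the empirical Bayes problem serve only to randomize, so

$$R_n^*(\pi,\gamma)\ge r^*(\pi).\tag{3.1}$$

Since $\gamma$ may also ignore them, (H) makes $r^*_\sim$ the envelope of that problem for every $n$. The *excesses* of the two problems are then

$$e_n=\inf_{\delta^{(n)}}\sup_{\theta^{(n)}}\{R_n(\theta^{(n)},\delta^{(n)})-r_n(\theta^{(n)})\},\qquad e_n^*=\inf_\gamma\sup_\pi\{R_n^*(\pi,\gamma)-r^*_\sim(\pi)\}.$$

THEOREM 3.1. *For every class $V$ and every $n$, $r_n(V)\le r^*_\sim(V)$.*

PROOF. If $\delta^{(n)}$ applies one decision function $\delta$ to each observation separately, then, as in Robbins [11],

$$R_n(\theta^{(n)},\delta^{(n)})=R^*(\tau_n(\theta^{(n)}),\delta).\tag{3.2}$$

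Take the supremum over $\tau_n(\theta^{(n)})\in V$ and then the infimum over $\delta$. $\blacksquare$

The next result is not needed for the main theorem. We include it to show that the comparison of excesses also requires none of the lemmas of [1], nor hypothesis (A). The averaging is Cogburn's. For the case where $\sim$ is equality, compare Proposition 3 and Lemma 5 of Polyanskiy and Wu [10].

THEOREM 3.2. *Let $\sim$ be preserved under convex combinations, and let* (H) *and* (C) *be valid. Then $e_n^*\le e_n$ for all $n$.*

PROOF. Choose $\delta^{(n)}$ with $R_n\le r_n+e_n+\epsilon$. By (3.2), the right side is at most $2K+\epsilon$. Let $\gamma$ choose $i$ uniformly, interchange $X_i$ and $X_n$, and apply $\delta_i$. Each coordinate of $\delta^{(n)}$ has risk at most $n(2K+\epsilon)$, so $R_n^*(\cdot,\gamma)$ is bounded.

Let $\pi\in\Pi_0$. A sample of size $n$ from $\pi$ takes finitely many values $u\in\Theta^n$, with rational probabilities $w_u$, and $\sum w_u\tau_n(u)=\pi$. For any choice of $\pi_u\sim\tau_n(u)$ we therefore have $\sum w_u\pi_u\sim\pi$. Since $r^*$ is an infimum of affine functions,

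$$\sum w_ur^*(\pi_u)\le r^*\Big(\sum w_u\pi_u\Big)\le r^*_\sim(\pi).$$

Taking suprema over the $\pi_u$, and using (H) and Theorem 3.1, gives $\sum w_ur_n(u)\le r^*_\sim(\pi)$. By exchangeability of the sample,

$$R_n^*(\pi,\gamma)=\sum w_uR_n(u,\delta^{(n)})\le r^*_\sim(\pi)+e_n+\epsilon .$$

Condition (C) extends this bound to all $\pi\in\Pi$. $\blacksquare$

THEOREM 3.3. *If a class $V$ is convex and satisfies* (A), *then*

$$\sup_{\pi\in V\cap\Pi_0}r^*(\pi)\ \le\ \liminf_n r_n(V)\ \le\ \limsup_n r_n(V)\ \le\ r^*_\sim(V).\tag{3.3}$$

*In particular, if $\sim$ is preserved under convex combinations and* (H), (A) *and* (B) *are valid, then $r_n(V)\to r^*_\sim(V)$ for every class $V$.*

PROOF. Conditions (H) and (B) make the two ends of (3.3) equal, and the last inequality is Theorem 3.1. To prove the first, fix $\pi=\tau_j(\varphi_1,\dots,\varphi_j)\in V$ and $t>0$, and use the notation of Section 2.

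For large $n$ write $n=m+k$, where $m$ is a positive multiple of $j$ and $n(V)\le k<n(V)+j$. By (A), choose $\psi\in\Theta^k$ with $\tau_k(\psi)\in V$. Draw independent uniform labels $a_1,\dots,a_m$ from $\{1,\dots,j\}$, and apply an arbitrary procedure $\delta^{(n)}$ at the parameter

$$\theta^{(n)}=(\varphi_{a_1},\dots,\varphi_{a_m},\psi).$$

Let $S=\sum_{i\le m}L(\varphi_{a_i},d_i)$. We bound $Ee^{-tS}$ from both sides.

The decisions depend on the labels only through the observations. Hence, given all the observations and decisions, the labels are independent, and $a_i$ has distribution $(p_a(X_i))_a$. Also $X_1,\dots,X_m$ are independent with distribution $P$. By (2.2),

$$Ee^{-tS}=E\prod_{i\le m}\sum_ap_a(X_i)e^{-tL(\varphi_a,d_i)}\le\Big(1-t\int\rho_t\,dP\Big)^m\le\exp\Big(-tm\int\rho_t\,dP\Big).\tag{3.4}$$

Let $G$ be the event that each label occurs exactly $m/j$ times. There are at most $(m+1)^j$ vectors of counts, and equal counts maximize the multinomial coefficient, so $\Pr(G)\ge(m+1)^{-j}$. On $G$, convexity gives

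$$\tau_n(\theta^{(n)})=\frac mn\,\pi+\frac kn\,\tau_k(\psi)\in V.$$

Let $M$ be the supremum of $R_n(\cdot,\delta^{(n)})$ over $\tau_n^{-1}(V)$; only procedures with $M<\infty$ matter. Losses are nonnegative, so $E(S\mid G)\le nM$. By Jensen's inequality,

$$Ee^{-tS}\ \ge\ \Pr(G)\,e^{-tE(S\mid G)}\ \ge\ (m+1)^{-j}e^{-tnM}.\tag{3.5}$$

Comparing (3.4) with (3.5), and taking the infimum over $\delta^{(n)}$, we obtain

$$r_n(V)\ \ge\ \frac mn\int\rho_t\,dP-\frac{j\log(m+1)}{tn}.$$

As $n\to\infty$ we have $m/n\to1$, so $\liminf r_n(V)\ge\int\rho_t\,dP$. Letting $t\downarrow0$ gives $\liminf r_n(V)\ge r^*(\pi)$. $\blacksquare$

Cogburn's statement assumes (B), but his proof does not invoke it. The version with (B) deleted is also covered, because his remaining hypotheses imply (B). Indeed, let $b(V)=\sup_{V\cap\Pi_0}r^*$. His interchange hypothesis and (3.2) give $r_n(V)\le b(V)$. The proof of Theorem 3.2, with the $\pi_u$ restricted to $\Pi_0$, then applies with $b$ in place of $r^*_\sim$. Together with (3.1), it yields $\sup_Vr^*\le b(V)+e_n$. If $e_n\to0$, this is (B).

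**4. Two examples.** In both, $\Theta=D=[0,1]$, the loss is squared error, and $V_\mu$ is the class of distributions with mean $\mu$. The relation is preserved under convex combinations, and (A) holds with $n(V_\mu)=1$. For $\mu=0$ or $1$ both envelopes vanish. For $0<\mu<w<1$, let $\pi_w\in V_\mu$ put mass $w$ at $\mu/w$ and the rest at 0. Its variance is $\mu^2(1-w)/w$, and it belongs to $\Pi_0$ when $w$ is rational.

(a) *One Bernoulli observation.* This is the first example of [1]. A distribution in $V_\mu$ with variance $\lambda\mu(1-\mu)$ has Bayes risk $\lambda(1-\lambda)\mu(1-\mu)$. The estimator $(X+\mu)/2$ has risk $\mu(1-\mu)/4$ throughout $V_\mu$. As $w\to2\mu/(1+\mu)$ through rational values, the $\lambda$ of $\pi_w$ tends to $\frac12$. The two ends of (3.3) therefore agree, and

$$r_n(V_\mu)\to\mu(1-\mu)/4 .$$

No estimate of the excess was needed.

Here $\inf_{\delta^{(n)}}R_n(\theta^{(n)},\delta^{(n)})=0$ for each fixed $\theta^{(n)}$. So hypothesis (3.11) of [1], read as printed, fails for $0<\mu<1$ and large $n$. Presumably nature was meant to be allowed mixed strategies there. Theorem 3.3 needs neither reading.

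(b) *An uninformative observation.* Let $\mathfrak X$ be a single point. The Bayes risk of $\pi\in V_\mu$ is its variance, which is at most $\mu(1-\mu)$ and is attained by the constant estimator $\mu$. Letting $w\downarrow\mu$ through rational values shows that the two ends of (3.3) again agree, so

$$r_n(V_\mu)\to\mu(1-\mu).$$

However, $d^2+(1-d)^2\ge\frac12$ for every $d$. Every procedure thus has risk at least $\frac14$ at one of $(0,\dots,0)$ and $(1,\dots,1)$, where the envelope vanishes. Hence $e_n\ge\frac14$ for all $n$: the envelopes converge although the excess does not tend to zero.
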